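# A SHORT CONVERGENCE PROOF FOR THE EIGENVALUE ITERATION OF REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] solve the regularized total least squares (RTLS) problem by iterating on the parameter of a symmetric eigenproblem. Their main theorem states that the iteration converges, from any positive starting value, to the unique correct parameter. A short proof is given here, under the assumptions that the RTLS minimum is attained and that the constraint is active. One inequality yields the uniqueness of the parameter, the meaning of the sign test, and, for the step-halving rule of the original algorithm, a global linear rate. Other step sizes passing the sign test give convergence if their sum diverges. No eigenvalue is required to be simple. Neither attainment nor a condition on the steps can be omitted.

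**Key words.** total least squares, regularization, smallest eigenvalue, linear convergence

**AMS subject classifications.** 65F22, 65F15

**1. Introduction.** Let $A\in R^{m\times n}$, $b\in R^m$, $L\in R^{p\times n}$, and $\delta>0$. The RTLS problem for the system $Ax\approx b$ [4], in the form used in [7], is

$$
\min_x\ \phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad \|Lx\|\le\delta, \tag{1.1}
$$

where $\|\cdot\|$ is the 2-norm. Associated with it are the symmetric matrices

$$
M=[A,b]^T[A,b],\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix},\qquad B(\theta)=M+\theta N .
$$

Renaut and Guo [7] adjust $\theta$ until an eigenvector for the smallest eigenvalue of $B(\theta)$ meets the constraint with equality. Their main result, [7, Thm. 2.5], is the global convergence of this process. It rests on four lemmas, which treat simplicity of the eigenvalue by interlacing, the inertia of $B(\theta)$, existence of a root by differentiation of the eigenvalue, and monotonicity of the iterates. The proof ends by passing to the limit in the update formula. This last step needs a continuous constraint function and step sizes that do not decay too quickly, and the latter point is not addressed in [7].

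Lampe and Voss [5] observed that the smallest eigenvalue can be multiple and that the constraint function can jump. They extended the definition of that function, analyzed its monotonicity and continuity, and replaced the update by a different root finder. Su, Lu, and Bai [9] study the maximization of the smallest eigenvalue of a general Hermitian pencil by means of analytic eigencurves. The convergence theorems in [2, 6] concern a different RTLS iteration.

The proof in section 2 has three short steps: the RTLS solution supplies the parameter, one inequality bounds the constraint function away from zero, and the error then contracts at each step. It uses only the Lagrange multiplier rule and the spectral theorem. It needs no interlacing, inertia, perturbation theory, or continuity of eigenvectors, and no limit of the iterates has to be identified. The first step is a known fact (see [2, 5]), which we prove by combining Dinkelbach's substitution [3] with the classical trust region argument [8]. The treatment of halving follows the usual reasoning for backtracking [1]. Our contribution is the use of inequality (2.3) in place of the four lemmas. We have not seen the resulting rate stated elsewhere.

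The statement in [7] leaves two conditions implicit: the RTLS minimum must be attained, and the steps must not be arbitrarily small. We state both. Section 3, which the proof does not use, shows that the setting of [7] is fully covered and that neither condition can be dropped.

**2. Convergence of the iteration.**

**2.1. The eigenproblem.** Let $\varrho(\theta)$ be the smallest eigenvalue of $B(\theta)$, and call the corresponding eigenvectors *lowest*. The Rayleigh quotient of $B(\theta)$ at $(x^T,-1)^T$ is $\phi(x)+\theta g(x)$, where

$$
g(x)=\frac{\|Lx\|^2-\delta^2}{1+\|x\|^2}.
$$

Throughout section 2 we assume that (1.1) is solvable and that its constraint is active:

$$
\text{(1.1) has a minimizer } x_*,\quad\text{and}\quad \phi_*:=\phi(x_*)>\inf_{x\in R^n}\phi(x). \tag{2.1}
$$

The inequality holds in particular if, as in [7], the unconstrained minimizer $x_{TLS}$ is unique and $\|Lx_{TLS}\|>\delta$.

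THEOREM 2.1. *Under (2.1), $\|Lx_*\|=\delta$, and there is a $\theta_*>0$ such that $(x_*^T,-1)^T$ is a lowest eigenvector of $B(\theta_*)$, with eigenvalue $\phi_*$.*

*Proof.* The quadratic polynomial $q(x)=\|Ax-b\|^2-\phi_*(1+\|x\|^2)$ is nonnegative on the feasible set and vanishes at $x_*$. By (2.1), $q(z)<0$ for some $z$, and necessarily $\|Lz\|>\delta$. A local minimum of a quadratic is global, so $x_*$ is not an interior point. Thus $\|Lx_*\|=\delta$, and $w=L^TLx_*\ne0$. The multiplier rule gives a real $\theta_*$ for which

$$
P(x)=q(x)+\theta_*(\|Lx\|^2-\delta^2)=\begin{pmatrix}x\\-1\end{pmatrix}^T\big(B(\theta_*)-\phi_*I\big)\begin{pmatrix}x\\-1\end{pmatrix} \tag{2.2}
$$

is stationary at $x_*$. Since also $P(x_*)=0$, we have $P(x_*+th)=t^2P(x_*+h)$ for all $t$ and $h$.

If $h^Tw\ne0$, the line $x_*+th$ meets the surface $\|Lx\|=\delta$ again at $t=-2h^Tw/\|Lh\|^2\neq0$, and there $P=q\ge0$. Hence $P(x_*+h)\geq 0$ for a dense set of $h$, so $P\ge0$ everywhere. Multiples of the vectors $(x^T,-1)^T$ are dense in $R^{n+1}$. Therefore $B(\theta_*)-\phi_*I$ is positive semidefinite, and $(x_*^T,-1)^T$ is a null vector. Finally, $P(z)\ge0>q(z)$ forces $\theta_*>0$. $\square$

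**2.2. The parameter iteration.** The iteration is meant to solve [7, Problem 2.4], which reads as follows.

PROBLEM 2.2. *Find $\theta\ge0$ such that $B(\theta)$ has a lowest eigenvector $(x^T,-1)^T$ with $g(x)=0$.*

By Theorem 2.1, $\theta_*$ is a solution. Let $y_*$ be $(x_*^T,-1)^T$ normalized to unit length, and put $\nu=\|Ny_*\|$. Then $y_*^TNy_*=0$, and $\nu>0$ because the last entry of $Ny_*$ is nonzero.

LEMMA 2.1. *Under (2.1), for every real $\theta\ne\theta_*$ and every unit lowest eigenvector $y$ of $B(\theta)$,*

$$
\frac{y^TNy}{\theta_*-\theta}\ \ge\ \frac{\nu^2}{2(\|M\|+|\theta|\,\|N\|)}\ >\ 0. \tag{2.3}
$$

*Proof.* Put $C=B(\theta)-\varrho(\theta)I$ and $d=\varrho(\theta_*)-\varrho(\theta)$. Then

$$
Cy_*=d\,y_*+(\theta-\theta_*)Ny_*,
$$

and the two terms on the right are orthogonal. Since $C$ is positive semidefinite,

$$
\nu^2(\theta-\theta_*)^2\le\|Cy_*\|^2\le\|C\|\,y_*^TCy_*=\|C\|\,d .
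$$

Moreover, $\varrho(\theta_*)\le y^TB(\theta_*)y=\varrho(\theta)+(\theta_*-\theta)\,y^TNy$, that is, $d\le(\theta_*-\theta)\,y^TNy$. Combine the two estimates and use $\|C\|\le2\|B(\theta)\|\le 2(\|M\|+|\theta|\,\|N\|)$. $\square$

For each $\theta$ choose any unit lowest eigenvector $y_\theta$, taking $y_{\theta_*}=y_*$, and set $G(\theta)=y_\theta^TNy_\theta$. In [7] the eigenvalue is taken to be simple, with eigenvector $(x_\theta^T,-1)^T$. In that case the choice is immaterial and $G(\theta)=g(x_\theta)$.

If $G(\theta_0)=0$ there is nothing to do. Otherwise the iteration [7, (2.26)] is

$$
\theta_{k+1}=\theta_k+\iota_k\frac{\theta_k}{\delta^2}\,G(\theta_k),\qquad 0<\iota_k\le1, \tag{2.4}
$$

where $\iota_k$ must pass the *sign test* $G(\theta_{k+1})G(\theta_0)>0$. The *halving rule* of [7, Algorithm 1] takes for $\iota_k$ the first of $1,\frac12,\frac14,\dots$ that passes.

THEOREM 2.3. *Under (2.1), $\theta_*$ is the unique solution of Problem 2.2. Let $\theta_0>0$, $\theta_0\ne\theta_*$, and*

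$$
c=\frac{\nu^2}{2\delta^2\big(\|N\|+\|M\|/\min\{\theta_0,\theta_*\}\big)}>0 .
$$

1. *For any steps passing the sign test, the iterates (2.4) move monotonically toward $\theta_*$, and $|\theta_{k+1}-\theta_*|\le(1-c\,\iota_k)|\theta_k-\theta_*|$. In particular, $\theta_k\to\theta_*$ if $\sum_k\iota_k=\infty$.*
2. *The halving rule finds each step after finitely many trials, and $\theta_k\to\theta_*$ with*

$$
|\theta_{k+1}-\theta_*|\le\max\{\tfrac12,\,1-c\}\,|\theta_k-\theta_*| .
$$

*Proof.* By (2.3), no $\theta\ne\theta_*$ solves Problem 2.2, and $G(\theta)$ has the sign of $\theta_*-\theta$. Suppose that $\theta_k\ne\theta_*$ lies in the closed interval with endpoints $\theta_0$ and $\theta_*$, as is true for $k=0$. Then (2.4) and (2.3) give

$$
\theta_*-\theta_{k+1}=(1-\iota_ka_k)(\theta_*-\theta_k),\qquad a_k:=\frac{\theta_k\,G(\theta_k)}{\delta^2(\theta_*-\theta_k)}\ge c. \tag{2.5}
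$$

Thus the sign test says exactly that $\iota_ka_k<1$.

1. An accepted step has $0<1-\iota_ka_k\le1-c\,\iota_k\le e^{-c\iota_k}$. So $\theta_{k+1}$ lies strictly between $\theta_k$ and $\theta_*$, and the claims follow by induction.
2. Every $\iota_k<1/a_k$ passes, so halving terminates. If $\iota_k=1$, the factor in (2.5) is at most $1-c$. Otherwise $2\iota_k$ was rejected, so $2\iota_ka_k\ge1$ and the factor is at most $\frac12$. $\square$

This completes the proof of the convergence theorem.

REMARK 2.1. If $\varrho(\theta_*)$ is simple and $\theta_k\to\theta_*$, the only possible accumulation points of $y_{\theta_k}$ are $\pm y_*$. Hence $x_{\theta_k}$ is defined for large $k$ and converges to $x_*$.

REMARK 2.2. The eigenproblem characterization [7, Thm. 2.3] also follows. Put $\lambda(x)=\delta^{-2}\big(b^T(b-Ax)-\phi(x)\big)$. The last row of the eigenvalue equation in Theorem 2.1 reads $\theta_*=\lambda(x_*)$, which gives the direct statement.

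For the converse, let $\lambda=\lambda(x)\ne0$, as in the proof in [7], and let $\gamma$ be $\delta^2$ or $\|Lx\|^2$. Suppose that $(x^T,-1)^T$ is an eigenvector of $M+\lambda\operatorname{diag}(L^TL,-\gamma)$ with eigenvalue $r$. The last row and the Rayleigh quotient give

$$
r-\phi(x)=\lambda(\delta^2-\gamma)=\lambda\,\frac{\|Lx\|^2-\gamma}{1+\|x\|^2}.
$$

One of the last two expressions is zero, so both are. Hence $r=\phi(x)$ and $\|Lx\|=\delta$, and the first $n$ rows read $(A^TA-\phi(x)I+\lambda L^TL)x=A^Tb$.

**3. Scope of the assumptions.**

**3.1. Attainment.** If $\theta$ and $x$ solve Problem 2.2, then every feasible $z$ satisfies

$$
\phi(z)\ge\phi(z)+\theta g(z)\ge\varrho(\theta)=\phi(x). \tag{3.1}
$$

So $x$ minimizes (1.1), and attainment is necessary for the conclusion of Theorem 2.3. It does not follow from the explicit conditions in [7], namely full rank of $[A,b]$, $A^Tb\ne0$, simple extreme singular values, and $\|Lx_{TLS}\|>\delta$.

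*Example 3.1.* Take

$$
A=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad L=(1,\ 0),\qquad\delta=\tfrac14 .
$$

The eigenvalues of $M$ are $1$ and $(3\pm\sqrt5)/2$, and $x_{TLS}=((1+\sqrt5)/2,\,0)^T$, so all these conditions hold. However, $\phi(x)=1+(1-2x_1)/(1+\|x\|^2)$ exceeds $1$ on the feasible set and tends to $1$ as $x_2\to\infty$. Thus Problem 2.2 has no solution.

In [7] the existence of $x_{RTLS}$, and of $x_\theta$ for each $\theta$, is taken for granted. The first is our assumption. The second implies it, so Theorem 2.3 applies whichever of the two is regarded as the hypothesis.

LEMMA 3.1. *Suppose that the smallest eigenvalue of $M$ is simple, with eigenvector $(x_{TLS}^T,-1)^T$ and $\|Lx_{TLS}\|>\delta$. If $B(\theta)$ has a lowest eigenvector $(x_\theta^T,-1)^T$ for every $\theta>0$, then (2.1) holds.*

*Proof.* Let $K$ be the span of the eigenvectors of $M$ that are annihilated by $N$. All vectors in $K$ have last entry zero. The orthogonal projector onto $K^\perp$ therefore preserves last entries, and it commutes with $M$ and $N$. Projecting $(x_\theta^T,-1)^T$ and normalizing gives a unit lowest eigenvector $v_\theta\in K^\perp$.

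The function $\varrho$ is continuous and $\varrho(\theta)\le\|b\|^2-\theta\delta^2$, so it attains its maximum over $[0,\infty)$ at some $\tau$. For $\theta>0$,

$$
0\le\varrho(\tau)-\varrho(\theta)\le(\tau-\theta)\,v_\theta^TNv_\theta .
$$

An accumulation point of $v_\theta$ as $\theta\downarrow\tau$ is a lowest eigenvector $v_-\in K^\perp$ of $B(\tau)$ with $v_-^TNv_-\le0$. Since $g(x_{TLS})>0$, this excludes $\tau=0$. Letting $\theta\uparrow\tau$ gives another such eigenvector $v_+$, with $v_+^TNv_+\ge0$. The span of $v_-$ and $v_+$ thus contains a $v\ne0$ with $v^TNv=0$.

If $v=(u^T,0)^T$, then $Lu=0$ and $Nv=0$. This would make $v$ an eigenvector of $M$ lying in $K\cap K^\perp$, which is impossible. Hence $v$ is a multiple of some $(x^T,-1)^T$ with $g(x)=0$. By (3.1), $x$ minimizes (1.1), and $\phi(x)>\phi(x_{TLS})$ because $x\ne x_{TLS}$. $\square$

**3.2. Step sizes.** Assume (2.1), and let $\varrho(\theta_*)$ be simple. Then the condition $\sum\iota_k=\infty$ in Theorem 2.3 is also necessary. Indeed, a unit eigenvector for a simple eigenvalue can locally be chosen to depend smoothly on the matrix, so $G$ is differentiable at $\theta_*$. As $G(\theta_*)=0$ and $|G|\le\|N\|$, the numbers $a_k$ in (2.5) are bounded. If $\sum\iota_k<\infty$, the product of the positive factors $1-\iota_ka_k$ then has a positive limit, and $\theta_k\not\to\theta_*$.

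Such steps are admissible, since every sufficiently small step passes the sign test. Therefore [7, Thm. 2.5] must be read with a step rule, such as the halving rule of its algorithm.

**3.3. Multiple eigenvalues.** Theorem 2.3 also covers cases in which the original argument breaks down. The data below are recalled from Lampe and Voss [5].

*Example 3.2.* Keep $A$ from Example 3.1, and let $b=(1,0,\sqrt5)^T$, $L=\operatorname{diag}(\sqrt2,1)$, and $\delta^2=3$. Then

$$
B(\theta)=\begin{pmatrix}1+2\theta&0&1\\0&1+\theta&0\\1&0&6-3\theta\end{pmatrix}.
$$

The matrix $B(1)$ has eigenvalues $2,2,4$, contrary to [7, Lem. 2.3]. Its lowest eigenvector $(1,1,-1)^T$ solves Problem 2.2. By (3.1), $\phi_*=2>\varrho(0)=\inf\phi$, so (2.1) holds and $\theta_*=1$. For $\frac14<\theta<1$ the lowest eigenvector is $(0,1,0)^T$, so $x_\theta$ does not exist and $G(\theta)=1$. On the other hand, $G(\theta)\to-\frac12$ as $\theta\downarrow1$. Despite this jump, (2.4) with halving converges linearly to $1$ from every positive start.

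**4. Conclusions.** For an RTLS problem whose minimum is attained and whose constraint is active, inequality (2.3) gives the following.

1. The parameter sought by Renaut and Guo is unique, and their sign test rejects exactly the steps that reach or pass it.
2. With step halving, their iteration converges monotonically and linearly from every positive starting value, whether or not the smallest eigenvalue is simple.
3. Other steps passing the sign test give convergence when their sum diverges. This condition is also necessary when the smallest eigenvalue at the solution is simple.

#### REFERENCES

[1] L. ARMIJO, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[2] A. BECK AND M. TEBOULLE, *A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid*, Math. Program., 118 (2009), pp. 13–35.

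[3] W. DINKELBACH, *On nonlinear fractional programming*, Management Sci., 13 (1967), pp. 492–498.

[4] G. H. GOLUB, P. C. HANSEN, AND D. P. O'LEARY, *Tikhonov regularization and total least squares*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 185–194.

[5] J. LAMPE AND H. VOSS, *A fast algorithm for solving regularized total least squares problems*, Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24.

[6] J. LAMPE AND H. VOSS, *Global convergence of RTLSQEP: A solver of regularized total least squares problems via quadratic eigenproblems*, Math. Model. Anal., 13 (2008), pp. 55–66.

[7] R. A. RENAUT AND H. GUO, *Efficient algorithms for solution of regularized total least squares*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 457–476.

[8] D. C. SORENSEN, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[9] Y. SU, T. LU, AND Z. BAI, *2D Eigenvalue Problems I: Existence and Number of Solutions*, preprint, arXiv:1911.08109, 2019.
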